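\documentclass{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}

\def\bR{\mathbb{R}}
\def\bS{\mathbb{S}}
\def\bH{\mathbb{H}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\E{{\rm E}}
\def\lmin{\underline{\lambda}}
\def\lmax{\overline{\lambda}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}

\begin{document}

\title{Which working correlations give strongly consistent GEE estimators when the covariates are stochastic?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For generalized estimating equations with bounded predictable covariates, we describe the set of working correlation matrices that give strongly consistent roots. If the information matrix satisfies $\log\lambda_{\max}=O(\lambda_{\min})$, or if the link is linear, the sets that occur are exactly the real algebraic sets. If $\log\lambda_{\max}/\lambda_{\min}$ may diverge, however slowly, the sets that occur for the log, logit and probit links are exactly the $F_{\sigma\delta}$ sets.
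\end{abstract}

\section{Motivation}

The generalized estimating equations (GEEs) of Liang and Zeger (1986) are popular because the working correlation matrix is expected to affect only efficiency. For non-random covariates, strong consistency under a misspecified correlation was proved by Xie and Yang (2003) and Balan et al.\ (2010). Dumitrescu and Schiopu-Kratina (2017, 2020) allowed the covariates to depend on earlier clusters. They too found that the accuracy of the working matrix plays no part in strong consistency. Among their hypotheses is the bound $\lambda_{\min}\ge c\lambda_{\max}^{1/2+\delta}$ on the extreme eigenvalues of the information matrix.

More is known for scalar responses. Lai and Wei (1982) proved that least squares is strongly consistent when $\log\lambda_{\max}=o(\lambda_{\min})$, and showed that it can fail when the two sides have the same order. Chen et al.\ (1999) extended the positive result to canonical links. Den Boer and Zwart (2014) treated general links under polynomial growth of $\lambda_{\min}$.

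Such conditions cannot distinguish one working correlation from another, because a change of working correlation alters the eigenvalues only by bounded factors. They leave open whether consistency itself can make the distinction. We therefore fix the data and vary the working matrix. \emph{Which sets can be the set of all working correlations that give a strongly consistent estimator?} In particular, when does consistency for some working correlations imply consistency for all?

Every estimating function considered here is a martingale transform at the true parameter. The question is thus different from that of Pepe and Anderson (1994), where a non-diagonal working matrix makes the estimating function biased. The closest question that we know of is that of Wu (1980), who described the linear functionals that least squares estimates consistently in a non-random design.

\section{Our contribution}

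We call the set in question the \emph{consistency set}. Suppose that the covariates are bounded and that $\lambda_{\min}\to\infty$, and put $\kappa_n=\log\lambda_{\max}/\lambda_{\min}$. As the design and the number $p$ of regression parameters vary, the following sets occur, and no others.

\begin{center}
\begin{tabular}{lll}
\hline
Link & Restriction on the design & Consistency sets\\
\hline
any smooth link & $\kappa_n\to0$ & only the whole space\\
any smooth link & $\kappa_n=O(1)$ & the real algebraic sets\\
linear & none & the real algebraic sets\\
log, logit, probit & $\kappa_n=O(\varphi(n))$, any given $\varphi\uparrow\infty$ & the $F_{\sigma\delta}$ sets\\
\hline
\end{tabular}
\end{center}

The first line is the expected analogue of the theorem of Chen et al.\ (1999), and we obtain it along the way. The other three lines are our main results, Theorems \ref{alg} and \ref{borel}.

Theorem \ref{alg} says that some insensitivity to the working correlation survives on the Lai--Wei boundary. For instance, consistency at $p+1$ values of an exchangeable correlation implies consistency at every value. The theorem also says that being algebraic is the only constraint. The optimal estimating function, which uses the true correlation, may be inconsistent while a misspecified one is consistent. Theorem \ref{borel} says that for the usual nonlinear links this structure is lost immediately beyond the boundary. There is a logistic model for pairs, with five parameters, in which the GEE estimator is strongly consistent if and only if the working correlation is a rational number.

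Our designs are built for the true parameter $\beta_0=0$. In the Gaussian linear model we also determine the sets that a single design rule can produce for every $\beta_0$. They are the algebraic sets that contain the true correlation (Corollary \ref{rule}).

Several devices in the proofs are borrowed. The feedback that drives our designs is a multivariate, blocked form of Example 1 of Lai and Wei (1982). Our bound on the derivative uses matrix norming as in Kaufmann (1987) and Hilbert space martingales as in Lai (1994). Encoding a polynomial in a matrix of linear forms goes back to Valiant (1979), and we turn that matrix into covariates by the factorization of Choi (1975). Section \ref{general} uses the Hahn--Sierpi\'nski description of convergence sets, and the recovery of polynomials from ridge functions as in Leshno et al.\ (1993).

\section{Model assumptions}

Let $(\cF_i)$ be a filtration. Cluster $i$ has an $\cF_i$-measurable response $y_i\in\bR^m$, where $m\ge2$, and an $\cF_{i-1}$-measurable $m\times p$ covariate matrix $X_i=(x_{i1},\dots,x_{im})^T$. The sequence $(X_i)$ is the \emph{design}. The link $\mu$ is infinitely differentiable on $\bR$, with $\mu'>0$. Put
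$$\mu_{ij}(\beta)=\mu(x_{ij}^T\beta),\qquad \sigma_{ij}(\beta)=\mu'(x_{ij}^T\beta)^{1/2},\qquad A_i(\beta)=\diag(\sigma_{ij}^2(\beta))_{j\le m}.$$
The true parameter is $\beta_0$, and $\varepsilon_i=y_i-\mu_i(\beta_0)$. We use the following conditions.

\medskip
$(M)$ \ $\E(\varepsilon_i|\cF_{i-1})=0$, and $\sup_i\E(\|\varepsilon_i\|^{\nu}|\cF_{i-1})<\infty$ a.s.\ for some $\nu>2$.

$(X)$ \ $\sup_i\|X_i\|<\infty$ a.s.
\medskip

Let $\bS$ be the space of symmetric $m\times m$ matrices, with the Frobenius inner product. Let $\cR\subset\bS$ be the set of positive definite correlation matrices. For $W\in\bS$ define
\begin{align*}
g_n(\beta,W)&=\sum_{i=1}^nX_i^TA_i(\beta)^{1/2}WA_i(\beta)^{-1/2}(y_i-\mu_i(\beta)),& s_n(W)&=g_n(\beta_0,W),\\
H_n(W)&=\sum_{i=1}^nX_i^TA_i(\beta_0)^{1/2}WA_i(\beta_0)^{1/2}X_i,& \cD_n(\beta,W)&=-\frac{\partial g_n(\beta,W)}{\partial\beta^T}.
\end{align*}
All four are linear in $W$. The GEE with working correlation $R\in\cR$ is $g_n(\beta,R^{-1})=0$. Whenever $R$ and $W$ appear together, $W=R^{-1}$. We always write $\tau=\tr W$.

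Let $\lmin_n$ and $\lmax_n$ be the extreme eigenvalues of $H_n(I)$, and let $\kappa_n=\log\lmax_n/\lmin_n$. Our third condition is

\medskip
$(D)$ \ $\lmin_n\to\infty$ a.s.
\medskip

The \emph{consistency set} is defined at each sample point by
$$\cC=\{R\in\cR:\ \mbox{there are }\widehat\beta_n\to\beta_0\mbox{ with }g_n(\widehat\beta_n,R^{-1})=0\mbox{ for all large }n\}.$$
A subset of $\cR$ is \emph{algebraic} if it is the set of common zeros in $\cR$ of a family of real polynomials in the entries of $R$. It is $F_{\sigma\delta}$ if it is a countable intersection of countable unions of closed subsets of $\cR$. A \emph{form} is a homogeneous polynomial.

The converse results hold in every model of the following kind.

\medskip
$(N)$ \ $\beta_0=0$ and $\cF_i=\sigma(y_1,\dots,y_i)$. The $y_i$ are i.i.d., with $\E y_{ij}=\mu(0)$, finite fourth moments, and a nonsingular covariance matrix $\Sigma$.
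\medskip

\noindent Under $(N)$, condition $(M)$ holds for every design. The usual variance assumption also holds if $\Sigma=\mu'(0)\overline R$ with $\overline R\in\cR$.

For positive definite matrices, $A_n\asymp B_n$ means that $cB_n\le A_n\le CB_n$ for large $n$, with $c,C>0$. The constants in $\asymp$ and $O(\cdot)$ may depend on $W$ and on the sample point. Exceptional null sets never depend on $W$. The symbol $\eta_n$ denotes nonnegative random variables that tend to $0$ a.s.\ and depend on neither $W$ nor $\beta$; they may change from one statement to the next. Finally, $B_r=\{\beta:\|\beta-\beta_0\|\le r\}$, $\sym M=(M+M^T)/2$, and $e_1,e_2,\dots$ are the coordinate vectors.

\section{Algebraic Consistency Sets}

Our first main result is the following.

\begin{theorem}\label{alg}
(a) Assume $(M)$, $(X)$ and $(D)$. Almost surely on the event $\{\kappa_n=O(1)\}$, $\cC$ is the set of common zeros of finitely many forms of degree $p$ in $R^{-1}$, and so is algebraic. If $\mu(x)=x$, this holds under $(D)$ alone, with no restriction on $\kappa_n$. Almost surely on the event $\{\kappa_n\to0\}$, $\cC=\cR$.

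(b) Assume $(N)$. For every algebraic set $V\subset\cR$ there are an integer $p$ and a design satisfying $(X)$ and $(D)$ such that, a.s., $\kappa_n\asymp1$ and $\cC=V$.

(c) If $V$ is the zero set of a product of $q\ge1$ linear forms in $R^{-1}$, one can take $p=q+1$ in (b).
\end{theorem}

\begin{remark}
{\rm In the setting of (a), $\cC$ either equals $\cR$ or has Lebesgue measure zero. In (b), $V$ need not contain the true correlation matrix or the identity.}
\end{remark}

\begin{corollary}\label{exch}
Let $R(\alpha)=(1-\alpha)I+\alpha J$, where $J$ is the matrix of ones and $-1/(m-1)<\alpha<1$. In the setting of Theorem \ref{alg}(a), the set $\{\alpha:R(\alpha)\in\cC\}$ is the whole interval or has at most $p$ points. Under $(N)$ and for $p\ge2$, every set of at most $p-1$ points occurs with $\kappa_n\asymp1$.
\end{corollary}

{\bf Proof.} The matrix $R(\alpha)^{-1}$ is a positive multiple of $W(\alpha)=I+\alpha[(m-1)I-J]$. A form of degree $p$ in $W(\alpha)$ is a polynomial of degree at most $p$ in $\alpha$, which proves the first claim. For each $\alpha_0$ there is a linear form $l$ with $l(W(\alpha))=\alpha-\alpha_0$. Apply (c) to a product of such forms, padded with factors $\tr W$. $\Box$

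\medskip
We do not decide here whether exactly $p$ points can occur. The proof of Theorem \ref{alg}(a) rests on two estimates, neither of which restricts $\kappa_n$.

\begin{lemma}\label{est}
Assume $(M)$, $(X)$ and $(D)$. Almost surely, for every positive definite $W$,
\begin{align}
\|H_n(W)^{-1/2}s_n(W)\|^2&=O(\log\lmax_n),\label{score}\\
\|H_n(W)^{-1/2}\cD_n(\beta,W)H_n(W)^{-1/2}-I\|&=O(\|\beta-\beta_0\|+\eta_n),\label{jac}
\end{align}
uniformly in $\beta\in B_1$.
\end{lemma}

{\bf Proof.} Let $T_n=I+\sum_{i\le n}X_i^TX_i$. By $(X)$ and $(D)$, $T_n\asymp H_n(W)$, so we may normalize $s_n(W)$ and $\cD_n-H_n(W)$ by $T_n$. Replace $(X_i,\varepsilon_i)$ by zero from the first index at which $\|X_i\|$ or $\E(\|\varepsilon_i\|^\nu|\cF_{i-1})$ exceeds an integer $K$. This modification is predictable, and a.s.\ it changes nothing when $K$ is large. We may therefore assume that both quantities are at most $K$, and argue on the event $\{\lambda_{\min}(T_n)\to\infty\}$.

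We use Lemma 1 of Lai and Wei (1982) in the following form. If the $z_i$ are predictable vectors and the $\zeta_i$ are scalar martingale differences with $\sup_i\E(|\zeta_i|^\nu|\cF_{i-1})<\infty$ a.s., then, with $V_n=I+\sum_{i\le n}z_iz_i^T$,
$$\Big\|V_n^{-1/2}\sum_{i\le n}z_i\zeta_i\Big\|^2=O(1+\log\lambda_{\max}(V_n))\quad\mbox{a.s.}$$
(The term $I$ comes from prepending $p$ observations with zero errors.) Now
\begin{equation}\label{expand}
g_n(\beta,W)=\sum_{j,l}W_{jl}\sum_{i\le n}x_{ij}\frac{\sigma_{ij}(\beta)}{\sigma_{il}(\beta)}(y_{il}-\mu_{il}(\beta)).
\end{equation}
At $\beta=\beta_0$ the lemma applies to each inner sum, with $z_i=x_{ij}$ and $V_n\le T_n$. This proves \eqref{score}.

Put $\psi_{ij}=\mu''(x_{ij}^T\beta)/[2\mu'(x_{ij}^T\beta)]$. Differentiating \eqref{expand} gives
$$\cD_n=\sum_{j,l}W_{jl}\sum_{i\le n}\Big[\sigma_{ij}\sigma_{il}x_{ij}x_{il}^T-\frac{\sigma_{ij}}{\sigma_{il}}(y_{il}-\mu_{il})\,x_{ij}(\psi_{ij}x_{ij}-\psi_{il}x_{il})^T\Big],$$
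with all functions evaluated at $\beta$. Write $y_{il}-\mu_{il}(\beta)=\varepsilon_{il}+\mu_{il}(\beta_0)-\mu_{il}(\beta)$. Then $\cD_n-H_n(W)$ is a linear combination, with coefficients $W_{jl}$, of finitely many sums of the two types
$$\sum_{i\le n}c_i(\beta)x_{ij}x_{ij'}^T\qquad\mbox{and}\qquad M_n(\beta)=\sum_{i\le n}\varepsilon_{il}h_i(\beta)x_{ij}x_{ij'}^T.$$
Here $|c_i(\beta)|\le C\|\beta-\beta_0\|$ on $B_1$. The functions $h_i$ are predictable, and their derivatives of each order are uniformly bounded on $B_1$. By the Cauchy--Schwarz inequality, a sum of the first type has norm at most $C\|\beta-\beta_0\|$ after multiplication by $T_n^{-1/2}$ on both sides.

For the second type, let $\ell_n=\tr(X_nT_n^{-1}X_n^T)$, and let $t_{n1}\le\dots\le t_{np}$ be the eigenvalues of $T_n$. We have
$$\ell_n=\tr(I-T_n^{-1}T_{n-1})\le\log\frac{\det T_n}{\det T_{n-1}}=\sum_{r=1}^p\int_{t_{n-1,r}}^{t_{nr}}\frac{dt}{t}.$$
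Weyl's inequalities give $0\le t_{nr}-t_{n-1,r}\le K^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{lev}
\sum_n\ell_n^2\le pK^2\sum_{r=1}^p\sum_n\int_{t_{n-1,r}}^{t_{nr}}\frac{dt}{t^2}\le p^2K^2.
\end{equation}

Let $\bH$ be an $L^2$ Sobolev space on $B_1$ of integer order greater than $p/2$. Its norm dominates a multiple of the supremum norm, and the $h_i$ are bounded in $\bH$. Fix $N$. For $n\ge N$, let $U_n$ be the sum of the squared $\bH$-norms of the entries of $T_n^{-1/2}(M_n-M_N)T_n^{-1/2}$. The matrix $T_n$ is predictable and $\|T_n^{-1/2}T_{n-1}^{1/2}\|\le1$, so
$$\E(U_n|\cF_{n-1})\le U_{n-1}+C\ell_n^2.$$
Stopping when $U_n$ first exceeds $\epsilon$ gives
$$P\Big(\sup_nU_n>\epsilon\Big)\le C\epsilon^{-1}\E\sum_{n>N}\ell_n^2,$$
which tends to $0$ as $N\to\infty$, by \eqref{lev}. On $\{\lambda_{\min}(T_n)\to\infty\}$ we have $T_n^{-1/2}M_NT_n^{-1/2}\to0$ for every $N$. Hence, a.s.\ on this event, $T_n^{-1/2}M_n(\beta)T_n^{-1/2}\to0$ uniformly on $B_1$. This proves \eqref{jac}. $\Box$

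\medskip
We can now decide consistency from one Newton step. Section \ref{general} will need a starting point other than $\beta_0$. Write $\|x\|_n^2=x^TH_n(W)x$.

\begin{prop}\label{newton}
Assume $(M)$, $(X)$ and $(D)$. Almost surely, the following holds for every $R\in\cR$ and every sequence $b_n\to\beta_0$. Let $\Delta_n=H_n(W)^{-1}g_n(b_n,W)$, and suppose that $\|\Delta_n\|_n^2=O(\lmin_n)$. Then
$$R\in\cC\quad\mbox{if and only if}\quad\Delta_n\to0.$$
In that case there are roots $\widehat\beta_n\to\beta_0$ with
\begin{equation}\label{rem}
\|\widehat\beta_n-b_n-\Delta_n\|_n=O\big((\|b_n-\beta_0\|+\|\Delta_n\|+\eta_n)\|\Delta_n\|_n\big).
\end{equation}
\end{prop}

{\bf Proof.} The roots are the fixed points of $\Phi_n(\beta)=\beta+H_n(W)^{-1}g_n(\beta,W)$. By \eqref{jac}, for $r\le1$ the map $\Phi_n$ is Lipschitz on $B_r$ in the norm $\|\cdot\|_n$, with constant $O(r+\eta_n)$. Let $c_n=\Phi_n(b_n)=b_n+\Delta_n$, and note that $\|x\|=O(\lmin_n^{-1/2}\|x\|_n)$.

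Suppose that there are roots $\widehat\beta_n\to\beta_0$. Then
$$\|\widehat\beta_n-c_n\|_n\le o(1)\|\widehat\beta_n-b_n\|_n\le o(1)\big(\|\widehat\beta_n-c_n\|_n+\|\Delta_n\|_n\big).$$
Hence $\|\widehat\beta_n-c_n\|_n=o(\lmin_n^{1/2})$. It follows that $\widehat\beta_n-c_n\to0$, and so $\Delta_n\to0$.

Conversely, suppose that $\Delta_n\to0$. The number
$$t_n=\|\Phi_n(c_n)-c_n\|_n=\|\Phi_n(c_n)-\Phi_n(b_n)\|_n$$
is bounded by the right side of \eqref{rem}, so $t_n=o(\lmin_n^{1/2})$. The ellipsoid $\{\beta:\|\beta-c_n\|_n\le2t_n\}$ therefore lies in a ball $B_{r_n}$ with $r_n\to0$. For large $n$, $\Phi_n$ has Lipschitz constant at most $1/2$ on this ellipsoid and maps it into itself. Its fixed point is the required root. $\Box$

\medskip
{\bf Proof of Theorem \ref{alg}(a).} If $\kappa_n=O(1)$, then \eqref{score} allows us to take $b_n=\beta_0$ in Proposition \ref{newton}. Thus
\begin{equation}\label{lin}
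\cC=\{R\in\cR:\ H_n(W)^{-1}s_n(W)\to0\}.
\end{equation}
For the linear link \eqref{lin} holds under $(D)$ alone, because the unique root is $\beta_0+H_n(W)^{-1}s_n(W)$. By \eqref{score}, $\|H_n(W)^{-1}s_n(W)\|^2=O(\kappa_n)$, which settles the case $\kappa_n\to0$.

Fix a sample point at which \eqref{lin} holds. Let $\cP$ be the finite-dimensional space of forms of degree $p$ on $\bS$. The coordinates $P_{n1},\dots,P_{np}$ of
$$P_n(W)=\frac{\adj(H_n(W))\,s_n(W)}{\det H_n(I)}$$
belong to $\cP$. For positive definite $W$,
$$\lambda_{\min}(W)^p\le\frac{\det H_n(W)}{\det H_n(I)}\le\lambda_{\max}(W)^p,$$
so $R\in\cC$ if and only if $P_n(W)\to0$. The set
$$U=\{\ell\in\cP^*:\ \ell(P_{nr})\to0\mbox{ for }r=1,\dots,p\}$$
is a linear subspace of the dual space $\cP^*$. Let $f_1,\dots,f_s$ be a basis of its annihilator in $\cP$. Then $R\in\cC$ if and only if evaluation at $W$ belongs to $U$, that is, $f_1(W)=\dots=f_s(W)=0$. These are equivalent to the polynomial equations $f_i(\adj R)=0$. $\Box$

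\medskip
We turn to the construction of designs, and assume $(N)$. Subtracting $\mu(0)$ from the link and the responses, and dividing both by $\mu'(0)$, multiplies $g_n$ and $H_n$ by a constant. We may thus suppose that $\mu(0)=0$ and $\mu'(0)=1$, so that
$$H_n(W)=\sum_{i\le n}X_i^TWX_i,\qquad s_n(W)=\sum_{i\le n}X_i^TWy_i.$$
A \emph{round at} $x\in\bR^p$ is a run of $m$ clusters with covariate matrices $e_1x^T,\dots,e_mx^T$. Let $Y$ be the $m\times m$ matrix whose columns are their responses. The round adds $\tau xx^T$ to $H_n(W)$ and $\tr(WY)x$ to $s_n(W)$.

Let $p=q+1$. Fix a linear map $L:\bS\to\bR^q$, an orthogonal projection $\Pi$ on $\bR^q$, and a nondecreasing sequence of integers with
\begin{equation}\label{slow}
a_1=1,\qquad a_k\to\infty,\qquad a_{2k}\le a_k+1.
\end{equation}
Such a sequence can grow as slowly as we wish. It satisfies $a_{l+j}\le a_l+j$ and
\begin{equation}\label{slow2}
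a_l\le a_k\le a_l+1+\log_2(k/l),\qquad l\le k.
\end{equation}
Put $D_k=\Pi+a_k(I-\Pi)$. Starting from $v_1=0\in\bR^q$, the design proceeds in stages $k=1,2,\dots$, each of which has two parts.

\begin{enumerate}
\item Run $4^k$ rounds at $(1,v_k)$. Let $G_k$ be $2^{-k}$ times the sum of their response matrices $Y$, and set
$$\xi_k=L(\sym(\Sigma^{-1}G_k)),\qquad v_{k+1}=v_k-2^{-k}D_k\xi_k.$$
\item Run a finite non-random list of clusters with covariate matrices $(0,Z)$. Here each $Z$ is $m\times q$, and the $Z$ are bounded uniformly in $k$. Let $Q_k(W)$ be the sum of $Z^TWZ$ over the list.
\end{enumerate}

The design is predictable, and the matrices $G_k$ are independent. The columns of $G_k$ are independent, with mean $0$ and covariance $\Sigma$. Hence $\E[\tr(WG_k)G_k]=\Sigma W$, and
\begin{equation}\label{drift}
\E[\tr(WG_k)\xi_k]=L(W).
\end{equation}
The matrix $\Xi=\frac43\E(\xi_k\xi_k^T)$ does not depend on $k$. Whenever $n$ and $k$ appear together, $k=k(n)$ is the stage that contains cluster $n$.

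\begin{prop}\label{stage}
Suppose that $D_k^{-1}Q_k(W)D_k^{-1}\to Q(W)$ for all $W\in\bS$. Put $B(W)=\tau\Xi+Q(W)$, and suppose that $B(I)$ is positive definite. Then, a.s., $v_k$ has a limit $v_\infty$, conditions $(X)$ and $(D)$ hold, and
$$\lmax_n\asymp4^k,\qquad\lmin_n\asymp k\,\lambda_{\min}(D_k)^2.$$
Moreover, for every positive definite $W$, the vector $(\theta_n,\gamma_n)=H_n(W)^{-1}s_n(W)$ in $\bR\times\bR^q$ satisfies
$$\theta_n+v_\infty^T\gamma_n\to0,\qquad D_k\gamma_n=B(W)^{-1}L(W)+O(\eta_n).$$
\end{prop}

{\bf Proof.} Note that $B(W)\ge\lambda_{\min}(W)B(I)$, so $B(W)$ is invertible. Let $G_k^*$ be the largest norm of the partial sums that make up $G_k$, taken cluster by cluster. Doob's inequality gives $\sup_k\E(G_k^*)^4<\infty$. By the Borel--Cantelli lemma, $G_k^*=O(k^{1/3})$ a.s. Since $a_k=O(\log k)$, the sequence $v_k$ converges, $(X)$ holds, and
$$u_k:=2^k(v_k-v_\infty)=\sum_{j\ge0}2^{-j}D_{k+j}\xi_{k+j}=O(k^{2/5}).$$

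At a fixed sample point, apply the invertible map $(t,x)\mapsto(t,x-tv_\infty)$ to every covariate vector. Denote the resulting quantities by $\widetilde H_n$ and $\widetilde s_n$. The eigenvalues change by bounded factors, and $\widetilde H_n^{-1}\widetilde s_n=(\theta_n+v_\infty^T\gamma_n,\gamma_n)$. A complete stage $l$ adds
$$\begin{pmatrix}4^l\tau&2^l\tau u_l^T\\2^l\tau u_l&\tau u_lu_l^T+Q_l(W)\end{pmatrix}\qquad\mbox{and}\qquad\begin{pmatrix}2^l\tr(WG_l)\\ \tr(WG_l)u_l+\sum Z_i^TWy_i\end{pmatrix}$$
to $\widetilde H_n$ and $\widetilde s_n$, where the last sum runs over part 2 of the stage. Let $N_k=\diag(2^k,k^{1/2}D_k)$. We claim that, a.s.,
\begin{equation}\label{claim}
N_k^{-1}\widetilde H_nN_k^{-1}-\diag(t_n,B(W))\to0,\qquad k^{-1/2}N_k^{-1}\widetilde s_n\to(0,L(W)),
\end{equation}
where $t_n$ is the upper left entry of $N_k^{-1}\widetilde H_nN_k^{-1}$. For positive definite $W$ and $k\ge2$, we have $\tau/4\le t_n\le4\tau/3$. The errors in \eqref{claim} are linear in $W$, so it is enough to treat a basis of $\bS$, and the errors are then $O(\eta_n)$. All remaining assertions follow from \eqref{claim}.

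We first dispose of the small terms, using $\|D_k^{-1}\|\le1$. The normalized off-diagonal block is $O(k^{2/5-1/2})$, and the normalized first coordinate of $\widetilde s_n$ is $O(k^{1/3-1/2})$. Part 1 of the current stage adds $O(k^{4/5-1})$ to the other normalized entries. Part 2 of the current stage adds $O(1/k)$ to the normalized matrix. The independent vectors $Z_i^TWy_i$ of stage $l$ have total variance $O(\tr Q_l(I))=O(a_l^2)$. Hence $\sum_iZ_i^TWy_i/k(i)$ converges a.s., and $\sum_{i\le n}Z_i^TWy_i=o(k)$ by Kronecker's lemma.

Next, let $\zeta_l$ be a fixed entry of $u_lu_l^T$ or of $\tr(WG_l)u_l$. Its $L^2$ norm is $O(a_l^2)$. Keeping only the first $j\ge1$ terms of the series for $u_l$ makes $\zeta_l$ independent of $\zeta_{l+j}$, and changes it by $O(2^{-j}a_{l+j}^2)$ in $L^2$. Therefore
$$|{\rm Cov}(\zeta_l,\zeta_{l+j})|\le C2^{-j}a_{l+j}^4,\qquad{\rm Var}\sum_{l\le k}\zeta_l=O(k\log^4k).$$
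Also, the sum of $|\zeta_l-\E\zeta_l|$ over $r^2<l\le(r+1)^2$ has second moment $O(r^2\log^4r)$. Chebyshev's inequality and the Borel--Cantelli lemma, applied along the squares, give $\sum_{l<k}(\zeta_l-\E\zeta_l)=o(k)$ a.s.

It remains to compute the means. By \eqref{drift} and the bound $\|D_l^{-1}D_{l+j}-I\|\le j/a_l$,
$$D_l^{-1}\E[\tr(WG_l)u_l]=L(W),\qquad D_l^{-1}\E(u_lu_l^T)D_l^{-1}\to\sum_{j\ge0}4^{-j}\E(\xi_1\xi_1^T)=\Xi.$$
For $l\le k$ we have $\|D_k^{-1}D_l\|\le1$. By \eqref{slow2}, $D_k^{-1}D_l\to I$ uniformly in $\epsilon k\le l\le k$, for every $\epsilon>0$. Averaging over $l<k$ proves \eqref{claim}. $\Box$

\begin{example}
{\rm Take the linear link, $m=p=2$, and independent standard normal errors. Fix $\alpha_0\in(-1,1)$. Let $\Pi=1$ and $L(W)=W_{12}+\alpha_0\tau/2$, and omit part 2 of every stage. Then $\Xi=\frac23(1+\alpha_0^2)$. The GEE estimator of the second parameter, computed with working correlation $\alpha$, converges a.s.\ to
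$$\frac{3(\alpha_0-\alpha)}{4(1+\alpha_0^2)}.$$
The true correlation is $0$, but the only consistent choice is $\alpha=\alpha_0$.}
\end{example}

Part 2 of the stages lets us pass from linear equations to equations of higher degree.

\begin{lemma}\label{pencil}
Let $\Gamma$ be a linear map from $\bS$ to the symmetric $q\times q$ matrices, let $L:\bS\to\bR^q$ be linear, and let $\phi\in\bR^q$ be nonzero. For every small $t>0$ there is a design with $p=q+1$, satisfying $(X)$ and $(D)$, such that a.s.\ $\kappa_n\asymp1$ and
$$\cC=\{R\in\cR:\ \phi^T[\tau I+t\Gamma(W)]^{-1}L(W)=0\}.$$
\end{lemma}

{\bf Proof.} Use the map $tL$ in part 1, so that $\Xi=O(t^2)$. Let $\Pi$ be the projection onto the line spanned by $\phi$. Define
$$Q(W)=\tau(I-\Xi)+t\Gamma(W).$$
The symmetric $mq\times mq$ matrix with blocks $Q(\sym(e_je_l^T))$, $j,l\le m$, equals $I+O(t)$. For small $t$ it is therefore a finite sum $\sum_rz_rz_r^T$. Cut $z_r$ into $m$ pieces of length $q$, and make them the rows of a matrix $Z_r$. Then $\sum_rZ_r^TWZ_r=Q(W)$ for all $W\in\bS$.

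In part 2 of stage $k$, use each of the bounded matrices $Z_rD_k/a_k$ exactly $a_k^2$ times. This gives $Q_k(W)=D_kQ(W)D_k$ and $B(W)=\tau I+t\Gamma(W)$, and $B(I)$ is positive definite for small $t$. Since $\lambda_{\min}(D_k)=1$, Proposition \ref{stage} gives $\kappa_n\asymp1$. Since $D_k^{-1}\to\Pi$, it also gives $\gamma_n\to t\,\Pi B(W)^{-1}L(W)$, and $\theta_n\to0$ when this limit is zero. Now apply \eqref{lin}. $\Box$

\medskip
{\bf Proof of Theorem \ref{alg}(b) and (c).} For (c), let the forms be $l_1,\dots,l_q$. Take $L(W)=l_1(W)e_1$ and $\phi=e_q$. Let $\Gamma(W)$ be tridiagonal, with zero diagonal and off-diagonal entries $l_2(W),\dots,l_q(W)$. By Cramer's rule, the expression in Lemma \ref{pencil} equals
$$\frac{(-t)^{q-1}\,l_1(W)\cdots l_q(W)}{\det[\tau I+t\Gamma(W)]}.$$
This proves (c). The choice $l_1=0$ covers $V=\cR$.

For (b), let $V\ne\cR$. By taking a sum of squares, we can write $V$ as the zero set of one polynomial $F$. Let $\delta(W)$ be the upper left entry of $\adj W$. For $R\in\cR$ we have $\delta(W)>0$ and $R=\adj W/\delta(W)$. Thus, with $s=\max(1,\deg F)$,
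$$f(W)=\delta(W)^sF(\adj W/\delta(W))$$
is a nonzero form of degree $d=s(m-1)$, and $V=\{R:f(W)=0\}$. Take $L$ to be the identity on $\bS$, and choose $\phi\in\bS^{\otimes d}$ such that
\begin{equation}\label{tensor}
f(W)=\langle\phi,\ L(W)\otimes W^{\otimes(d-1)}\rangle.
\end{equation}

Identify $\bR^q$ with $\bS\oplus\bS^{\otimes2}\oplus\dots\oplus\bS^{\otimes d}$, placing $L(W)$ in the first summand and $\phi$ in the last. Let $C_W$ map $x$ to $x\otimes W$ on each summand but the last, and vanish on the last. Set $\Gamma(W)=C_W+C_W^T$, which is linear in $W$. The vectors $z_j=L(W)\otimes W^{\otimes(j-1)}$, $1\le j\le d$, satisfy
$$\Gamma(W)z_j=z_{j+1}+\langle W,W\rangle z_{j-1},\qquad\mbox{where }z_0=z_{d+1}=0.$$
Their span is invariant, so $[\tau I+t\Gamma(W)]^{-1}z_1=\sum_jc_jz_j$. If $L(W)\ne0$, the $z_j$ are linearly independent. With $c_0=c_{d+1}=0$, we then have
$$tc_{j-1}+\tau c_j+t\langle W,W\rangle c_{j+1}={\bf 1}_{\{j=1\}},\qquad1\le j\le d.$$
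If $c_d$ were zero, the equations for $j=d,\dots,2$ would force every $c_j$ to vanish, contradicting the equation for $j=1$. Hence
$$\phi^T[\tau I+t\Gamma(W)]^{-1}L(W)=c_df(W),\qquad c_d\ne0.$$
If $L(W)=0$, both the left side and $f(W)$ vanish. Lemma \ref{pencil} now gives $\cC=V$. $\Box$

\medskip
The last argument used only \eqref{tensor}, and a different choice of $L$ removes the dependence on $\beta_0$. A \emph{design rule} specifies each $X_i$ as a Borel function of $y_1,\dots,y_{i-1}$.

\begin{corollary}\label{rule}
Let $\mu(x)=x$, and let the errors be i.i.d.\ $N(0,\overline R)$ with $\overline R\in\cR$. For $V\subset\cR$, the following are equivalent.

(i) For some $p$, there is a design rule under which $(D)$ holds and $\cC=V$, a.s., for every $\beta_0\in\bR^p$.

(ii) $V$ is algebraic and contains $\overline R$.
\end{corollary}

{\bf Proof.} Put $\overline W=\overline R^{-1}$, and assume (ii). If $V=\cR$, take $L=0$. Otherwise the form $f$ above vanishes at $\overline W$. In orthonormal coordinates on $\bS$ with first axis along $\overline W$, every monomial of $f$ then contains a coordinate other than the first. So \eqref{tensor} can be arranged with $L$ the orthogonal projection onto $\overline W^{\perp}$.

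In both cases $L(\Sigma^{-1})=0$. A change in $\beta_0$ adds a multiple of $I$ to $G_k$, and so leaves $\xi_k$ unchanged. The joint law of the covariates and the errors therefore does not depend on $\beta_0$. By \eqref{lin}, (i) follows from the case $\beta_0=0$.

Assume (i). Then $V$ is algebraic by Theorem \ref{alg}(a). To see that $\overline R\in V$, we use the Bayesian argument of Sternby (1977). Give $\beta_0$ the prior $N(0,I)$. Write $H_n=H_n(\overline W)$, and let $\widehat\beta_n$ be the root for $\overline R$. The posterior is normal, with mean $(I+H_n)^{-1}H_n\widehat\beta_n$ and covariance $(I+H_n)^{-1}$. This covariance tends to $0$. By martingale convergence, ${\rm Cov}(\beta_0|y_1,y_2,\dots)=0$ and the posterior mean tends to $\beta_0$. Hence $\widehat\beta_n\to\beta_0$ a.s.\ for almost every $\beta_0$, and $\overline R\in V$. $\Box$

\section{General Consistency Sets}\label{general}

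We now allow $\kappa_n$ to be unbounded, and introduce a condition on the link.

\medskip
$(L)$ \ $\mu^{(d)}(0)\ne0$ for infinitely many $d$.
\medskip

\noindent It holds for every real analytic link that is not a polynomial, and in particular for the log, logit and probit links.

\begin{theorem}\label{borel}
(a) For every link and every design, $\cC$ is an $F_{\sigma\delta}$ subset of $\cR$.

(b) Assume $(N)$ and $(L)$, and let $p=m(m+1)/2+2$. Let $V\subset\cR$ be any $F_{\sigma\delta}$ set, and let $\varphi$ be any positive nondecreasing sequence tending to infinity. There is a design satisfying $(X)$ and $(D)$ such that, a.s., $\kappa_n=O(\varphi(n))$ and $\cC=V$.
\end{theorem}

\begin{remark}
{\rm For these links, no weaker growth bound can replace $\kappa_n=O(1)$ in Theorem \ref{alg}(a). Here $p$ does not depend on $V$. In the proof, $p-1$ parameters are estimated consistently, but their rescaled errors converge to a limit that determines $R$. The higher derivatives of the link then carry polynomials of this limit, of increasing degree, into the equation for the last parameter.}
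\end{remark}

The next lemma is a form of the Hahn--Sierpi\'nski theorem (see Kechris, 1995, Theorem 23.18). We include the short standard proof, since we need nonnegative functions with limit zero.

\begin{lemma}\label{hs}
If $V\subset\cR$ is $F_{\sigma\delta}$, there are continuous functions $f_j:\cR\to[0,1]$ such that $V=\{R:f_j(R)\to0\}$.
\end{lemma}

{\bf Proof.} First let $V$ be an increasing union of closed sets $E_i$. The bounded continuous functions $\sum_{i\le t}\min\{1,t\,{\rm dist}(R,E_i)\}$ increase with the integer $t$. Their limit is an integer on $V$ and is infinite elsewhere. By inserting convex combinations of consecutive terms, we obtain a nondecreasing sequence $h_j$ with the same limit and with increments at most $1/2$. Then $f_j=\sin^2(\pi h_j)$ tends to $0$ on $V$, and is at least $1/2$ infinitely often at each point outside $V$. For an intersection of such sets $V_r$, with functions $f_j^{(r)}$, take $f_j=\sum_{r\ge1}2^{-r}f_j^{(r)}$. $\Box$

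\medskip
{\bf Proof of Theorem \ref{borel}.} For (a), observe that
$$\cC=\bigcap_{r\ge1}\bigcup_{N\ge1}\bigcap_{n\ge N}\{R:\ g_n(\cdot,R^{-1})\mbox{ has a zero in }B_{1/r}\}.$$
The sets in braces are closed, because $g_n$ is continuous and $B_{1/r}$ is compact.

We prove (b) in four steps. As before, $\mu(0)=0$ and $\mu'(0)=1$. We may assume that $\varphi(k)\le k^{1/2}$. Choose $a_k$ as in \eqref{slow}, growing so slowly that $a_k^d=o(\varphi(k))$ for every $d$. Let $q=m(m+1)/2$, identify $\bS$ with $\bR^q$, and fix a dense sequence $x_1,x_2,\dots$ in the unit ball of $\bR^q$.

\medskip
\emph{Step 1. A reduced model whose error determines $R$.} Consider the staged design with $q+1$ parameters, with $L$ the identity and $\Pi=0$. In part 2 of stage $k$, run one round at $(0,x_r)$ for each $r\le a_k$. Then $D_k=a_kI$ and $Q_k(W)=O(a_k)$, so $Q=0$. The matrix $\Xi$ is positive definite, because the entries of $G_k$ have a nonsingular covariance matrix and the map $G_k\mapsto\xi_k$ is onto. Proposition \ref{stage} applies, with
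$$B(W)^{-1}L(W)=\Xi^{-1}(W/\tau)=:w(R).$$
The map $w:\cR\to\bR^q$ is bounded and continuous. It is injective, because a correlation matrix is determined by any positive multiple of its inverse. There is a linear form $l_0$ with $l_0(w(R))=1$ for all $R$, because $W/\tau$ has trace one.

Denote the information matrix of this reduced model by $H_n^0(W)$. Its extreme eigenvalues have orders $ka_k^2$ and $4^k$. Take $b_n=0$ in Proposition \ref{newton}. By \eqref{score}, $\|\Delta_n\|_n=O(k^{1/2})$ and $\|\Delta_n\|=O(1/a_k)$. By \eqref{rem}, the reduced equation has roots $(\widehat\theta_n,\widehat\gamma_n)\to0$, at Euclidean distance $O((1/a_k+\eta_n)/a_k)$ from $\Delta_n$. Proposition \ref{stage} then gives
$$a_k\widehat\gamma_n=w(R)+O(1/a_k+\eta_n).$$

We replace this rate by a non-random one. Choose $k_1'<k_2'<\cdots$ such that
$$P\Big(\sup_{k(n)\ge k_i'}\eta_n>1/i\Big)\le2^{-i},$$
and put $\epsilon_k=1/i+1/a_k$ for $k_i'\le k<k_{i+1}'$. Then $\epsilon_k\to0$. By the Borel--Cantelli lemma, a.s.\ for every $R\in\cR$,
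\begin{equation}\label{rate}
\|a_k\widehat\gamma_n-w(R)\|+1/a_k=O(\epsilon_k).
\end{equation}
The reduced design and the sequence $\epsilon_k$ stay fixed from now on.

\medskip
\emph{Step 2. Polynomials from the link.} Take the $f_j$ from Lemma \ref{hs}, and compact sets $\cK_j$ increasing to $\cR$. By the Stone--Weierstrass theorem, there is a polynomial $F_j$ on $\bR^q$, not identically zero on $w(\cR)$, such that
\begin{equation}\label{sw}
|F_j(w(R))-f_j(R)|\le1/j,\qquad R\in\cK_j.
\end{equation}
Multiplying the homogeneous parts of $F_j$ by powers of $l_0$ does not affect \eqref{sw}. By $(L)$, we may thus take $F_j$ to be a form of degree $d_j\ge2$ with $\mu^{(d_j)}(0)\ne0$.

For any $d$, the tuples $(x_r^Th,(x_r^Th)^2,\dots,(x_r^Th)^d)$, $r\ge1$, span the direct sum of the spaces of forms in $h$ of degrees $1,\dots,d$. Indeed, a linear functional that annihilates them defines a polynomial in $x$ that vanishes at every $x_r$. All coefficients of this polynomial vanish, so the functional is zero on every monomial. Hence there are real numbers $c_{jr}$, equal to zero for $r$ larger than some $r_j$, such that
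$$\sum_rc_{jr}(x_r^Th)^i=0\quad(1\le i<d_j),\qquad\sum_rc_{jr}(x_r^Th)^{d_j}=\frac{d_j!\,F_j(h)}{\mu^{(d_j)}(0)}.$$
In particular, $\sum_rc_{jr}x_r=0$ and $C_j:=\sum_rc_{jr}^2>0$. By Taylor's theorem,
$$\Psi_j(h):=\sum_rc_{jr}\mu(x_r^Th)=F_j(h)+O(\|h\|^{d_j+1})$$
on bounded sets. Let $K=1+\sup_R\|w(R)\|$. There are non-random constants $\Lambda_j$ such that
\begin{equation}\label{taylor}
|a^{d_j}\Psi_j(h/a)-F_j(w)|\le\Lambda_j(\|h-w\|+1/a)
\end{equation}
whenever $a\ge1$ and $\|h\|,\|w\|\le K$.

\medskip
\emph{Step 3. The last covariate.} We choose non-random integers $k_1<k_2<\cdots$. For $k_j\le k<k_{j+1}$, put
$$j(k)=j,\qquad\rho_k=\frac{1}{C_ja_k^{2d_j}},\qquad S_k=\sum_{l=k_1}^k\rho_l.$$
We require that
\begin{align}
&a_k\ge r_j,\quad\Lambda_j\epsilon_k\le1/j,\quad1\le C_ja_k^{2d_j}\le\varphi(k)&&\mbox{for all }k\ge k_j,\label{c1}\\
&\sum_{l=k_j}^{k}\rho_l(a_l/a_k)^{d_j}\ge S_k/2&&\mbox{for }k=k_{j+1}-1.\label{c2}
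\end{align}
Condition \eqref{c1} holds once $k_j$ is large. As for \eqref{c2}, by \eqref{slow2} and dominated convergence, $k^{-1}\sum_{l\le k}(a_k/a_l)^d\to1$ for every $d>0$. So, with $k_1,\dots,k_j$ fixed and $k=k_{j+1}-1\to\infty$, both $S_k$ and the sum in \eqref{c2} are asymptotic to $k/(C_ja_k^{2d_j})$, which tends to infinity. Thus \eqref{c2} holds once $k_{j+1}$ is large, and the $k_j$ can be chosen in turn. By \eqref{c1},
\begin{equation}\label{Sk}
(k-k_1)/\varphi(k)\le S_k\le k,\qquad\mbox{and so}\qquad S_k\to\infty.
\end{equation}

We now append one column to the reduced design. For $k\ge k_1$, the round at $(0,x_r)$ in stage $k$ becomes a round at $(0,x_r,z_{kr})$, where
$$z_{kr}=\rho_ka_k^{d_j}c_{jr},\qquad j=j(k).$$
In all other clusters the new column is zero. We have
\begin{equation}\label{z}
\sum_rz_{kr}^2=\rho_k\le1,\qquad\sum_rz_{kr}x_r=0,\qquad\sum_rz_{kr}\mu(x_r^T\gamma)=\rho_ka_k^{d_j}\Psi_j(\gamma),
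\end{equation}
and $\sum_r|z_{kr}|\le a_k^{1/2}$. From here on, $H_n$, $g_n$ and $\cC$ refer to this full design, which satisfies $(X)$.

The upper left block of $H_n(W)$ is $H_n^0(W)$, and the last diagonal entry is $\tau S_k+O(1)$. By \eqref{z}, complete stages contribute nothing to the off-diagonal block, which is therefore $O(a_k^{1/2})$. Since $\lambda_{\min}(H_n^0(W))\asymp ka_k^2$, it follows that
\begin{equation}\label{block}
H_n(W)\asymp\diag(H_n^0(W),S_k),\qquad\lmin_n\asymp S_k,\qquad\lmax_n\asymp4^k.
\end{equation}
By \eqref{Sk}, $(D)$ holds and $\kappa_n\asymp k/S_k=O(\varphi(k))=O(\varphi(n))$.

\medskip
\emph{Step 4. The consistency set.} Given $R$, let $b_n=(\widehat\theta_n,\widehat\gamma_n,0)$. The first $q+1$ coordinates of $g_n(b_n,W)$ are those of the reduced equation, so they vanish. Denote the last coordinate by $\chi_n$. A cluster $i$ with covariate matrix $e_t(0,x^T,z)$ adds to $\chi_n$ the amount
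$$-zW_{tt}\,\mu(x^T\widehat\gamma_n)+z\Big[W_{tt}y_{it}+\mu'(x^T\widehat\gamma_n)^{1/2}\sum_{t'\ne t}W_{tt'}y_{it'}\Big].$$

Consider the second term, with $\widehat\gamma_n$ replaced by a variable $\gamma$ in the unit ball. The coefficient of each $W_{tt'}$ is a random element of an $L^2$ Sobolev space of integer order greater than $q/2$. These elements are independent and centred, with second moments at most $Cz^2$. The values $z$ are non-random, and their squares sum to $mS_k+O(1)$. Kolmogorov's strong law in Hilbert space shows that the second terms sum to $o(S_k)$ a.s., uniformly in $\|\gamma\|\le1$.

In the sum of the first terms we may complete the current stage, at a cost of $O(a_k^{1/2}\|\widehat\gamma_n\|)=O(1)$. By \eqref{z},
$$-\frac{\chi_n}{\tau S_k}=\frac1{S_k}\sum_{l=k_1}^k\rho_l\Big(\frac{a_l}{a_k}\Big)^{d_{j(l)}}a_k^{d_{j(l)}}\Psi_{j(l)}(\widehat\gamma_n)+o(1).$$
By \eqref{rate}, \eqref{taylor} and \eqref{c1}, for large $n$ and uniformly in $j\le j(k)$,
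$$a_k^{d_j}\Psi_j(\widehat\gamma_n)=F_j(w(R))+O(1/j)=f_j(R)+O(1/j).$$
The second equality uses \eqref{sw} and the fact that $R$ lies in all but finitely many $\cK_j$. Since $S_k\to\infty$ and $j(l)\to\infty$, we have $S_k^{-1}\sum_{l\le k}\rho_l/j(l)\to0$. Therefore, a.s.\ for every $R\in\cR$,
\begin{equation}\label{final}
-\frac{\chi_n}{\tau S_k}=\frac1{S_k}\sum_{l=k_1}^k\rho_l\Big(\frac{a_l}{a_k}\Big)^{d_{j(l)}}f_{j(l)}(R)+o(1).
\end{equation}

In particular, $\chi_n=O(S_k)$. By \eqref{block}, both $e_p^TH_n(W)^{-1}e_p$ and $\|H_n(W)^{-1}\|$ have order $1/S_k$. So the Newton step $\Delta_n=\chi_nH_n(W)^{-1}e_p$ satisfies
$$\|\Delta_n\|_n^2=O(\chi_n^2/S_k)=O(\lmin_n),\qquad\|\Delta_n\|\asymp|\chi_n|/S_k.$$
By Proposition \ref{newton}, $R\in\cC$ if and only if the expression in \eqref{final} tends to $0$. If $f_j(R)\to0$, it does, because $a_l\le a_k$ and $S_k\to\infty$. Conversely, all the summands are nonnegative, so by \eqref{c2} the expression is at least $f_j(R)/2+o(1)$ at stage $k_{j+1}-1$. Hence $R\in\cC$ if and only if $f_j(R)\to0$, that is, $R\in V$. $\Box$

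\begin{example}
{\rm Consider logistic regression with $m=2$ and $p=5$, where all the responses are in fact independent tosses of a fair coin. There is a predictable design with a.s.\ bounded covariates, $\lmin_n\to\infty$ and $\kappa_n=O(\log\log\log n)$, for which the following holds with probability one. The GEE with working correlation $\alpha\in(-1,1)$ has a sequence of roots converging to $\beta_0=0$ if and only if $\alpha$ is rational. Other designs with the same properties give consistency exactly for irrational $\alpha$, or for every $\alpha$ except the true value $0$.}
\end{example}

\end{document}
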